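\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\T{\top}
\def\F{\mathrm{F}}
\def\NC{\mathcal{NC}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The optimal bias and the encodings\\ that yield neural collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural collapse describes the geometry of the last-hidden-layer features of a classifier at the end of training. We study it in the unconstrained features model with mean squared error loss, for arbitrary label encodings, class sizes and bias regularization. We identify a critical bias regularization above which the global minimizers have a closed form. Below it, as long as weight decay suppresses no label direction, they are determined by two scalar equations, whatever the number of classes. In general, no formula by radicals exists there. For all parameter values, we quantify how much the bias centers the labels, and we list the encodings whose centered mean features form a simplex equiangular tight frame. This answers a question and settles a conjecture of Massion, Makhlouf and Massart.
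\end{abstract}

\begin{IEEEkeywords}
Neural collapse, Class encoding, Bias regularization, Class imbalance
\end{IEEEkeywords}

\section{Introduction}

When a deep classifier is trained past the point of zero training error, its last-hidden-layer features tend to a simple configuration. Samples of one class share a single feature vector, and these vectors, once centered, form a simplex equiangular tight frame (ETF). This behavior was reported in \cite{Papyan} under the name of neural collapse (NC).

Much of its theory uses the unconstrained features model (UFM) \cite{Mixon,Fang}, in which the features are optimized freely together with a linear classifier. For the cross-entropy loss, class imbalance is known to distort the ETF \cite{Fang,Thrampoulidis,Hong}. For the mean squared error (MSE) loss with balanced one-hot labels, the mean features form a simplex ETF if the bias is unregularized, and an orthogonal frame (OF) if there is no bias \cite{Tirer}. The intermediate values of the bias regularization $\lambda_b$ were solved in \cite{Zhou}.

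Beyond this symmetric case, the MSE results that we know of concern the two ends of the range of $\lambda_b$. The bias-free model was solved for arbitrary targets in \cite{Zhou}, and studied for imbalanced one-hot labels in \cite{Dang}. The case $\lambda_b=0$ was treated for imbalanced one-hot labels in \cite{Liu} and for regression in \cite{Andriopoulos}. The work closest to ours is that of Massion, Makhlouf and Massart \cite{MMM}. For any encoding, they show that the optimal bias is the label mean if $\lambda_b=0$, and that it vanishes if the labels are centered. They ask which encodings produce a simplex ETF. They also conjecture that, for balanced data, the mean features form a shifted simplex ETF (SSETF) exactly when the labels do.

In this paper, we allow any $\lambda_b$, any encoding and any class sizes. Our main result, Theorem \ref{thm:main}, gives the minimizers in closed form above an explicit threshold $\lambda_c$. Below $\lambda_c$, it reduces them to two scalar equations, under a nondegeneracy condition that extends the one in \cite{Zhou}. Without this condition, we bound the bias in each principal direction of the labels, and we find exactly when the features are centered. We then answer the question of \cite{MMM} for all parameter values, and show that their conjecture holds apart from two explicit exceptions.

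Our first step, the passage to a nuclear norm problem, is standard; see, e.g., \cite{Zhou}. The new steps are an equation that expresses the labels in terms of the optimal features, and its solution by means of a rotation in dimension one more than the number of classes. The latter borrows the idea of dilating a contraction from Halmos \cite{Halmos}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:bias} determines the optimal bias and features, and Section \ref{sec:NC} characterizes the encodings that yield the NC properties.

\section{Preliminaries}\label{sec:prelim}

Consider $N$ samples in $K\geqslant2$ classes of sizes $n_1,\dots,n_K\geqslant1$. The class labels are the columns of $\bar Y\in\R^{p\times K}$. The targets are $Y=\bar YC$, where the $i$th column of $C\in\R^{K\times N}$ is the canonical vector of the class of sample $i$. The UFM is
\begin{align}
\min_{W,H,b}\ &\frac1{2N}\|WH+b1_N^\T-Y\|_\F^2+\frac{\lambda_W}2\|W\|_\F^2\nonumber\\
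&+\frac{\lambda_H}2\|H\|_\F^2+\frac{\lambda_b}2\|b\|^2,\label{eq:UFM}
\end{align}
with $W\in\R^{p\times d}$, $H\in\R^{d\times N}$, $b\in\R^p$, $\lambda_W,\lambda_H>0$ and $\lambda_b\geqslant0$. We assume $d\geqslant\min(p,K)$. The setting of \cite{MMM} is $p=K\leqslant d$.

\begin{definition}[SSETF \cite{MMM}]
An SSETF of scale $\alpha>0$ is a matrix $\alpha P(I-\beta1_K1_K^\T/K)$, where $P$ has $K$ orthonormal columns and $\beta\in\R$. It is an OF if $\beta=0$ and a simplex ETF if $\beta=1$.
\end{definition}

With $J=I-1_K1_K^\T/K$, we use the NC properties in the same form as \cite{MMM}.
\begin{itemize}
\item $\NC1$: $H=\bar HC$ for some $\bar H\in\R^{d\times K}$.
\item $\NC2$: $\bar HJ$ is a simplex ETF.
\item $\NC3$: $W^\T=\kappa\bar H$ for some $\kappa>0$.
\item $\NC3'$: $W^\T W=\kappa^2\bar H\bar H^\T$ for some $\kappa>0$.
\end{itemize}

Let $\nu=(n_k/N)_k$ and $D=\diag(\nu)$, and consider the unit vector $u=D^{1/2}1_K$. Set
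\begin{gather*}
A=\bar YD^{1/2},\quad \mu=Au,\quad A_c=A-\mu u^\T,\\
\Sigma=A_cA_c^\T,\quad \tau=\sqrt{N\lambda_W\lambda_H},\quad \omega=(N\lambda_H/\lambda_W)^{1/4}.
\end{gather*}
Thus $\mu$ and $\Sigma$ are the mean and the covariance of the targets. For $\lambda_b>0$, we also set
\[
\rho=\tau/\lambda_b,\qquad F=\tau I+\rho uu^\T.
\]
We write $|M|=(M^\T M)^{1/2}$ and $S=|A|$. For a symmetric $X$, the matrices $X_+$ and $X\vee\tau$ are obtained by applying $\max(\cdot,0)$ and $\max(\cdot,\tau)$ to its eigenvalues. Finally,
\[
\Pi(M)=M(|M|\vee\tau)^{-1}=(|M^\T|\vee\tau)^{-1}M
\]
replaces each singular value $s$ of $M$ by $\min(1,s/\tau)$.

We rely on three classical facts.
\begin{itemize}
\item[(F1)] We have $\frac12(\|U\|_\F^2+\|V\|_\F^2)\geqslant\|UV\|_*$, with equality if and only if $U^\T U=VV^\T$. In that case $|UV|=V^\T V$. Every matrix of rank at most $d$ has such a factorization with inner dimension $d$; see \cite{Recht}.
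\item[(F2)] The unique minimizer of $\frac12\|Z-M\|_\F^2+\tau\|Z\|_*$ is $M-\tau\Pi(M)=\Pi(M)(|M|-\tau I)_+$ \cite{Cai}.
\item[(F3)] A rotation (an orthogonal matrix of determinant one) nearest to a square matrix $B$ in Frobenius norm is $X_1\diag(1,\dots,1,\det(X_1X_2^\T))X_2^\T$, where $X_1\Delta X_2^\T$ is an ordered SVD of $B$ \cite{Umeyama}. A rotation $Q$ is nearest to $B$ if and only if $Q^\T B$ is symmetric and its two smallest eigenvalues have a nonnegative sum. It is the only nearest rotation if this sum is positive.
\end{itemize}
In (F3), necessity follows by perturbing $Q$ with small plane rotations. Sufficiency and uniqueness hold because, for any rotation $R\neq I$, the matrix $I-(R+R^\T)/2$ is a positive combination of orthogonal projections onto planes.

\section{From centered to shifted features:\\ the optimal bias}\label{sec:bias}

\subsection{Known cases}

We start from the following result.

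\begin{theorem}[Theorem III.4 in \cite{MMM}, restated]\label{thm:MMM}
If $\lambda_b=0$, then $b^*=\mu$, and \eqref{eq:UFM} amounts to the bias-free UFM with targets $Y-\mu1_N^\T$. If $\mu=0$, then $b^*=0$ for every $\lambda_b$.
\end{theorem}

For balanced one-hot labels with $c:=\tau\sqrt K<1$ and $d\geqslant K$, Theorem 3.1 in \cite{Zhou} gives
\begin{equation}\label{eq:zhou}
b^*=\min\Bigl(\frac1{1+\lambda_b},\frac c{\lambda_b}\Bigr)\mu,
\end{equation}
with a transition at $\lambda_b=c/(1-c)$. In all these cases $b^*$ is a multiple of $\mu$. We will see that this fails in general.

\subsection{Arbitrary labels: exact solution}

We first reduce \eqref{eq:UFM} to a convex problem in Lemma \ref{lem:reduction}. Lemma \ref{lem:gram} then turns its optimality conditions into one matrix equation, which Theorem \ref{thm:main} solves.

\begin{lemma}\label{lem:reduction}
The problem
\begin{equation}\label{eq:convex}
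\min_{Z,b}\ \tfrac12\|Z+bu^\T-A\|_\F^2+\tau\|Z\|_*+\tfrac{\lambda_b}2\|b\|^2
\end{equation}
has a unique solution $(Z^*,b^*)$, and $b^*$ is the only solution of
\begin{equation}\label{eq:fixed}
\lambda_bb=\tau\,\Pi(A-bu^\T)u.
\end{equation}
The global minimizers of \eqref{eq:UFM} are the triples $(W^*,\bar H^*C,b^*)$ for which $U=W^*/\omega$ and $V=\omega\bar H^*D^{1/2}$ satisfy $UV=Z^*$ and $U^\T U=VV^\T$. They share the weighted Gram matrix
\[
G^*:=\omega^2D^{1/2}\bar H^{*\T}\bar H^*D^{1/2}=(|M|-\tau I)_+,
\]
where $M=A-b^*u^\T$. Moreover, $Z^*=\Pi(M)G^*$.
\end{lemma}

\begin{proof}
For fixed $(W,b)$, each column of an optimal $H$ minimizes a strictly convex function that depends only on its class. Hence $H=\bar HC$, as noted in \cite{MMM}. The objective becomes
\[
\tfrac12\|UV+bu^\T-A\|_\F^2+\tfrac\tau2(\|U\|_\F^2+\|V\|_\F^2)+\tfrac{\lambda_b}2\|b\|^2,
\]
and (F1) leads to \eqref{eq:convex}, with $G^*=|Z^*|$.

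Problem \eqref{eq:convex} is convex, and its nonsmooth term involves only $Z$. So $(Z,b)$ is optimal if and only if each block is optimal given the other. With $M=A-bu^\T$, this means $Z=M-\tau\Pi(M)$ by (F2), and $\lambda_bb=(M-Z)u$. This gives \eqref{eq:fixed} and the formulas for $G^*$ and $Z^*$. If $\lambda_b>0$, the problem is strongly convex. If $\lambda_b=0$, then \eqref{eq:fixed} reads $Mu=0$, that is, $b=\mu$. In both cases the solution exists and is unique.
\end{proof}

Note that the analysis of \eqref{eq:convex}, with $G^*=|Z^*|$, is valid for any matrix $A$ and any unit vector $u$. The same is true of the next lemma.

\begin{lemma}\label{lem:gram}
Let $\lambda_b>0$. A matrix $G\succeq0$ equals $G^*$ if and only if there is $\Lambda\succeq0$ such that $\Lambda G=0$ and
\begin{equation}\label{eq:gram}
S^2=(G+F)(I-\Lambda)(G+F).
\end{equation}
In that case, $L=A(G+F)^{-1}$ satisfies $b^*=\rho Lu$, $L=\Pi(A-b^*u^\T)$ and $\Lambda=I-L^\T L$.
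\end{lemma}

\begin{proof}
Let $M=A-b^*u^\T$ and $L=\Pi(M)$. Then $M=L(G^*+\tau I)$, and $b^*=\rho Lu$ by \eqref{eq:fixed}. Hence $A=L(G^*+F)$. The matrix $\Lambda=I-L^\T L$ is positive semidefinite, vanishes on the range of $G^*$, and satisfies \eqref{eq:gram}.

Conversely, given $(G,\Lambda)$, let $L=A(G+F)^{-1}$ and $b=\rho Lu$. Then $L^\T L=I-\Lambda$ and $M:=A-bu^\T=L(G+\tau I)$. It follows that $|M|^2=(G+\tau I)^2-\tau^2\Lambda$. This matrix equals $(G+\tau I)^2$ on the range of $G$, and is at most $\tau^2I$ on its kernel. Therefore $|M|\vee\tau=G+\tau I$ and $\Pi(M)=L$. So $b$ solves \eqref{eq:fixed}, and $G=G^*$.
\end{proof}

We define the critical regularization as
\[
\lambda_c=\begin{cases}\tau\,u^\T(S-\tau I)^{-1}u&\text{if }S\succ\tau I,\\ +\infty&\text{otherwise.}\end{cases}
\]
Below $\lambda_c$, we will use the condition
\begin{equation}\label{eq:mild}
\|Ax\|>\tau\|x\|\quad\text{for all nonzero }x\perp u.
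\end{equation}
It says that $\Sigma$ has $K-1$ eigenvalues above $\tau^2$, or equivalently that the mean features at $\lambda_b=0$ are affinely independent. For balanced one-hot labels, it is the condition $c<1$ of \cite{Zhou}.

\begin{theorem}\label{thm:main}
Let the encoding and the class sizes be arbitrary, let $\lambda_b>0$, and let $O=AS^\dagger$ be the polar factor of $A$.
\begin{itemize}
\item[(a)] The matrix $\bar H^*$ has rank $K$ if and only if $\lambda_b>\lambda_c$. For all $\lambda_b\geqslant\lambda_c$,
\begin{equation}\label{eq:closed}
b^*=\frac\tau{\lambda_b}Ou,\qquad G^*=S-\tau I-\frac\tau{\lambda_b}uu^\T.
\end{equation}
\item[(b)] Assume $\lambda_b<\lambda_c$ and \eqref{eq:mild}. Consider the matrices of order $K+1$
\[
B(\eta,s)=\begin{bmatrix}S&0\\ \eta u^\T&-s\end{bmatrix},\qquad
Q=\begin{bmatrix}L&q\\ y^\T&\theta\end{bmatrix}.
\]
There is exactly one pair $\eta>0$, $s\geqslant0$ for which a rotation $Q$ nearest to $B(\eta,s)$ satisfies
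\begin{equation}\label{eq:two}
\eta=\rho\,y^\T u,\qquad s=\tau\theta.
\end{equation}
For this pair the nearest rotation is unique, and
\[
b^*=\rho\,OLu,\qquad G^*=L^\T(S-LF).
\]
The rank of $\bar H^*$ is $K-1$.
\item[(c)] If, in (b), $S$ is singular, then $s=0$ and $\eta$ is the only positive root of
\begin{equation}\label{eq:one}
\rho\,u^\T(S^2+\eta^2uu^\T)^{-1/2}u=1.
\end{equation}
Moreover, $L=S(S^2+\eta^2uu^\T)^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By a Schur complement, $S-F\succ0$ if and only if $\lambda_b>\lambda_c$, and $S-F\succeq0$ whenever $\lambda_b\geqslant\lambda_c$. In the latter case, Lemma \ref{lem:gram} applies with $G=S-F$ and $\Lambda=0$, and gives \eqref{eq:closed}. Conversely, $G^*\succ0$ forces $\Lambda=0$, so that $S-F=G^*\succ0$.

(b) Let $\hat u=(u,0)\in\R^{K+1}$ and let $e$ be the last canonical vector. For any rotation $Q$ and any $(\eta,s)$ related by \eqref{eq:two}, put
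\[
M=S-\rho Luu^\T,\qquad T=Q^\T\diag(M,-s).
\]
Then $B(\eta,s)=\diag(M,-s)+\rho Q\hat u\hat u^\T$, so that
\begin{equation}\label{eq:P}
P:=Q^\T B(\eta,s)=T+\rho\hat u\hat u^\T.
\end{equation}
Whatever $L$ is, $M$ agrees with $S$ on $u^\perp$. By \eqref{eq:mild} and the Courant--Fischer theorem,
\begin{equation}\label{eq:atmost}
M\text{ has at most one singular value}\leqslant\tau.
\end{equation}

\emph{Existence.} By Lemma \ref{lem:gram}, replacing $A$ by $S$ does not change $G^*$. Hence $L:=S(G^*+F)^{-1}$ satisfies $L=\Pi(M)$ and $M=L(G^*+\tau I)$. In particular, $\det M\geqslant0$.

We claim that $\Lambda=I-L^\T L\neq0$. Otherwise $S-\tau I\succeq\rho uu^\T$ by \eqref{eq:gram}. A null vector of $S-\tau I$ would then be orthogonal to $u$, against \eqref{eq:mild}. So $S\succ\tau I$ and $\lambda_b\geqslant\lambda_c$, a contradiction.

By the claim and \eqref{eq:atmost}, $M$ has an SVD $\sum_is_ix_iv_i^\T$ with $s_1,\dots,s_{K-1}>\tau>s_K=:s$. Since $\det M\geqslant0$, we may give the bases $(x_i)$ and $(v_i)$ the same orientation. By \eqref{eq:mild}, $v_K^\T u\neq0$. We make this number positive by changing the signs of both $x_K$ and $v_K$ if needed. View these vectors in $\R^{K+1}$, let $\theta=s/\tau$ and $\theta'=\sqrt{1-\theta^2}$, and define
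\[
Q=\sum_{i<K}x_iv_i^\T+[x_K\ e]\begin{bmatrix}\theta&-\theta'\\ \theta'&\theta\end{bmatrix}[v_K\ e]^\T.
\]
This is a rotation with upper left block $\Pi(M)=L$ and with $y=\theta'v_K$. So \eqref{eq:two} holds with $\eta:=\rho y^\T u>0$. Furthermore,
\[
T=\sum_{i<K}s_iv_iv_i^\T+s\,[v_K\ e]\begin{bmatrix}\theta&-\theta'\\ -\theta'&-\theta\end{bmatrix}[v_K\ e]^\T
\]
is symmetric, with eigenvalues $s_1,\dots,s_{K-1},s,-s$. The compression of $T$ to any plane thus has nonnegative trace. The trace is zero only for $\operatorname{span}(v_K,e)$, which is not orthogonal to $\hat u$. By \eqref{eq:P}, the compression of $P$ to any plane has positive trace. By (F3), $Q$ is the unique rotation nearest to $B(\eta,s)$.

\emph{Uniqueness.} Let $\eta>0$, $s\geqslant0$ and a nearest rotation $Q$ satisfy \eqref{eq:two}. Then $y\neq0$, so $s<\tau$. By (F3), $P$ and $T$ are symmetric, and a negative eigenvalue of $P$, if there is one, has the least modulus among its eigenvalues. As $\|Pe\|=s$, we get
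\begin{equation}\label{eq:Plower}
P\succeq-sI.
\end{equation}

Let $\hat y=Q^\T e=(y,\theta)$. We have $Te=-s\hat y$ and $T\hat y=T^\T\hat y=-se$. So the plane $E=\operatorname{span}(e,\hat y)$ is invariant under $T$, and $T^2=s^2I$ on $E$. Since $T^2=\diag(M^\T M,s^2)$, \eqref{eq:atmost} shows that the eigenvalues of $T$ on $E^\perp=y^\perp\times\{0\}$ exceed $\tau$ in modulus.

Suppose that one of them is below $-\tau$, with eigenvector $w$. The vector $e+\hat y$ is an eigenvector of $T$ for $-s$, and $\hat u^\T(e+\hat y)=y^\T u\neq0$. Some vector $z=w+\gamma(e+\hat y)$ is therefore orthogonal to $\hat u$. It satisfies $z^\T Pz=z^\T Tz<-s\|z\|^2$, against \eqref{eq:Plower}. Hence $T\succ\tau I$ on $E^\perp$.

Define $G\succeq0$, of rank $K-1$, by $Gy=0$ and $G=T-\tau I$ on $y^\perp$. From $QT=\diag(M,-s)$ we get $M=L(G+\tau I)$ on $y^\perp$. Applying the same identity to $\hat y$ gives $My=-sq$, while $Q\hat y=e$ gives $Ly=-\theta q$. Thus $My=\tau Ly$, and $M=L(G+\tau I)$ everywhere. We obtain
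\[
S=L(G+F),\qquad L^\T L=I-yy^\T.
\]
Lemma \ref{lem:gram} with $\Lambda=yy^\T$ yields $G=G^*$. So $L=S(G^*+F)^{-1}$ is determined, and with it $yy^\T$, $\eta=\rho|y^\T u|$ and $s=\tau\sqrt{1-\|y\|^2}$. Finally, $b^*=\rho A(G^*+F)^{-1}u=\rho OLu$ and $L^\T(S-LF)=L^\T LG^*=G^*$.

(c) If $S$ is singular, so is $L$. Then $\|y\|=1$ and $s=0$. By \eqref{eq:Plower}, $P=|B(\eta,0)|=\diag(S_\eta,0)$, where $S_\eta=(S^2+\eta^2uu^\T)^{1/2}$ is invertible by \eqref{eq:mild}. From $B(\eta,0)=QP$ we get $L=SS_\eta^{-1}$ and $y=\eta S_\eta^{-1}u$. So \eqref{eq:two} gives \eqref{eq:one}. The root is unique because, by the Sherman--Morrison formula,
\[
u^\T S_\eta^{-1}u=\frac2\pi\int_0^\infty\frac{dt}{\eta^2+\bigl(u^\T(S^2+t^2I)^{-1}u\bigr)^{-1}}
\]
is strictly decreasing in $\eta>0$.
\end{proof}

For $\lambda_b\geqslant\lambda_c$, formula \eqref{eq:closed} shows that $\lambda_b$ changes $\bar H^{*\T}\bar H^*$ only by a multiple of $1_K1_K^\T$. The distances between the mean features therefore stay fixed. The rigid shift between a simplex ETF and an OF described in \cite{MMM} thus extends, above $\lambda_c$, to arbitrary encodings and class sizes.

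Affinely dependent labels are also covered, provided that all \emph{nonzero} eigenvalues of $\Sigma$ exceed $\tau^2$. Indeed, the span $\mathcal V$ of $u$ and the rows of $A$ is invariant under $S$ and $F$. On $\mathcal V^\perp$, equation \eqref{eq:gram} holds with $G=0$ and $\Lambda=I$. On $\mathcal V$, condition \eqref{eq:mild} holds, and the theorem applies with $\dim\mathcal V$ in place of $K$. In particular, for $K=N$ and $\Sigma\succ\tau^2I$, part (c) solves the regression model of \cite{Andriopoulos} for every $\lambda_b>0$.

\subsection{Arbitrary labels: how much the bias centers}

The next result needs no assumption on the parameters. Part (a) contains both values of $b^*$ in Theorem \ref{thm:MMM}. Part (b) tells exactly when the reduction to centered labels remains valid.

\begin{theorem}\label{thm:filter}
Let the encoding and the class sizes be arbitrary.
\begin{itemize}
\item[(a)] Let $\lambda_b\geqslant0$, let $\Sigma v=\sigma^2v$ with $\sigma\geqslant0$, and let $t=\max(\sigma,\tau)$. Then $v^\T b^*=h\,v^\T\mu$ for some $h$ with
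\[
\frac\tau{\tau+\lambda_b(t+\|\mu\|)}\leqslant h\leqslant\frac\tau{\tau+\lambda_bt}.
\]
\item[(b)] For $\lambda_b>0$, the following are equivalent:
\begin{itemize}
\item[(i)] $H^*1_N=0$;
\item[(ii)] $b^*=\mu/(1+\lambda_b)$;
\item[(iii)] $(W^*,H^*)$ minimizes the bias-free UFM with targets $Y-\mu1_N^\T$;
\item[(iv)] $\mu$ lies in the span of the eigenvectors of $\Sigma$ with eigenvalues below $\tau^2$, and
\[
\mu^\T(\tau^2I-\Sigma)^\dagger\mu\leqslant(1+1/\lambda_b)^2.
\]
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
For $\lambda_b=0$ we have $b^*=\mu$, so let $\lambda_b>0$. With $m=\mu-b$, equation \eqref{eq:fixed} reads
\begin{equation}\label{eq:left}
b=\rho\bigl((\Sigma+mm^\T)^{1/2}\vee\tau\bigr)^{-1}m.
\end{equation}

(a) Take $b=b^*$. Let $(x_i)$ be an orthonormal eigenbasis of $\Sigma+mm^\T$, with eigenvalues $s_i^2$. Put $t_i=\max(s_i,\tau)$ and $m_i=x_i^\T m$. Then $(s_i^2-\sigma^2)v^\T x_i=m_i\,v^\T m$. Inserting this in $v^\T b^*=\rho\sum_im_iv^\T x_i/t_i$ gives $v^\T b^*=\rho\psi\,v^\T m$, where
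\[
\psi=\frac1t-\sum_{i:\,s_i\neq\sigma}\frac{m_i^2}{t\,t_i}\cdot\frac{t_i-t}{s_i^2-\sigma^2}.
\]
The last quotient is nonnegative. It is at most $1/(t_i+t)$, since $|t_i^2-t^2|\leqslant|s_i^2-\sigma^2|$. With $w_i=m_i^2/t_i^2$, we get
\[
1-\sum_iw_i\frac{t_i}{t_i+t}\leqslant t\psi\leqslant1.
\]
From $mm^\T\preceq\sum_it_i^2x_ix_i^\T$ we have $\sum_iw_i\leqslant1$. The Cauchy--Schwarz inequality then gives $\sum_iw_it_i\leqslant\|m\|$. Also $\|m\|\leqslant\|\mu\|$, because $x_i^\T\mu=(1+\rho/t_i)m_i$. Apply Jensen's inequality to the concave increasing function $r\mapsto r/(r+t)$, placing the remaining weight at $r=0$. This bounds the last sum by $\|\mu\|/(\|\mu\|+t)$. Hence $t\leqslant1/\psi\leqslant t+\|\mu\|$, and the claim holds with $h=\rho\psi/(1+\rho\psi)$.

(b) Statement (i) means $Vu=0$, that is, $Z^*u=0$. Optimality in $b$ gives $(1+\lambda_b)b^*=\mu-Z^*u$, so (i) and (ii) are equivalent.

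Statement (iii) means that $Z^*$ is the minimizer $Z_0$ of $\frac12\|Z-A_c\|_\F^2+\tau\|Z\|_*$. By (F2), $Z_0u=0$, so (iii) implies (i). On the subspace $\{Z:Zu=0\}$, this function differs by a constant from the objective of \eqref{eq:convex} with $b=b^*$. So (i) implies (iii).

Now let $m=\lambda_b\mu/(1+\lambda_b)$. By \eqref{eq:left}, (ii) holds if and only if $m$ is orthogonal to all eigenvectors of $\Sigma+mm^\T$ with eigenvalues above $\tau^2$. Equivalently, $\Sigma+mm^\T\preceq\tau^2I$ on the smallest invariant subspace containing $m$. This subspace is $\operatorname{span}(m,\Sigma m,\Sigma^2m,\dots)$, which is spanned by the projections of $\mu$ on the eigenspaces of $\Sigma$. By a Schur complement, $mm^\T\preceq\tau^2I-\Sigma$ holds there if and only if (iv) holds.
\end{proof}

When the label mean is orthogonal to the centered labels, a closed form exists for all parameters. It extends \eqref{eq:zhou}.

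\begin{proposition}\label{prop:orth}
If $\Sigma\mu=0$ and $\lambda_b>0$, then $b^*=\rho\mu/\max(\|\mu\|,\tau+\rho)$ and
\[
G^*=(|A_c|-\tau I)_++(\|\mu\|-\tau-\rho)_+\,uu^\T.
\]
\end{proposition}

\begin{proof}
Here $A_c^\T\mu=0$, so $S=|A_c|+\|\mu\|uu^\T$ commutes with $F$. Apply Lemma \ref{lem:gram} with $G=(S-F)_+$ and $\Lambda=I-S^2(G+F)^{-2}$.
\end{proof}

\subsection{One-hot encoded labels and imbalanced data}

Let $\bar Y=I_K$ and $\tau^2<\min_k\nu_k$. Then $S=D^{1/2}$ and \eqref{eq:mild} holds, so Theorem \ref{thm:main} covers every $\lambda_b>0$. It gives
\[
\lambda_c=\sum_k\frac{\tau\nu_k}{\sqrt{\nu_k}-\tau},\qquad
b_k^*=\frac{\tau\sqrt{\nu_k}}{\lambda_b}\ \text{ for }\lambda_b\geqslant\lambda_c.
\]
The bias is proportional to the class sizes at $\lambda_b=0$ \cite{Liu}, and to their square roots from $\lambda_c$ on. In between, there is in general no formula by radicals, even for two classes.

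\begin{proposition}\label{prop:radicals}
Let $\bar Y=I_2$, $\nu=(2/3,1/3)$, $\tau=1/2$ and $\lambda_b=1$. Then $b^*$ cannot be expressed by radicals over $\mathbb Q$.
\end{proposition}

\begin{proof}
In the orthonormal basis formed by $u$ and $(1,-\sqrt2)/\sqrt3$,
\[
S^2=\frac19\begin{bmatrix}5&\sqrt2\\ \sqrt2&4\end{bmatrix},\qquad F=\begin{bmatrix}1&0\\0&1/2\end{bmatrix}.
\]
Since $\lambda_c>3$, Theorem \ref{thm:main}(b) gives $G^*=tzz^\T$ with $t>0$ and $\|z\|=1$. As $\Lambda z=0$, \eqref{eq:gram} yields $S^2(G^*+F)^{-1}z=(G^*+F)z$. With $\kappa=1+tz^\T F^{-1}z$, this reads
\[
S^2F^{-1}z=\kappa(Fz+tz).
\]
Taking inner products with $F^{-1}z$ and with a vector $z'\perp z$ gives
\[
\kappa^2=z^\T F^{-1}S^2F^{-1}z,\qquad z'^\T S^2F^{-1}z=\kappa\,z'^\T Fz.
\]
The second equation excludes $z=\pm u$, so $z$ is proportional to some $(\sqrt2\xi,1)$. Eliminating $\kappa$, we get
\[
2(2\xi^2+1)(2\xi^2+3\xi-2)^2=9\xi^2(5\xi^2+4\xi+8).
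\]
Thus $\xi$ is a root of
\[
f=16x^6+48x^5-33x^4-60x^3-54x^2-24x+8.
\]

Modulo $5$, we have $f=(x-3)g$ with $g=x^5+x^4+x-1$. The polynomial $g$ has no root in $\mathbb F_5$, since $g(0)=-1$ and $g(x)=2x$ on $\mathbb F_5^\times$. Suppose that $\zeta\in\mathbb F_{25}\setminus\mathbb F_5$ is a root. Its trace $\zeta^5+\zeta$ lies in $\mathbb F_5$, hence so does $\zeta^4$. Then $\zeta^{16}=\zeta^{24}=1$ and $\zeta^4\neq1$, so $\zeta^4=-1$. This gives $g(\zeta)=-2$, a contradiction. So $g$ is irreducible.

Modulo $7$, the values of $f$ at $0,\dots,6$ are $1,6,1,5,4,1,1$, so $f$ has no rational root. Hence $f$ is irreducible over $\mathbb Q$. By Dedekind's theorem, its Galois group contains a $5$-cycle, so it is doubly transitive on six points. A solvable doubly transitive group has prime power degree \cite{Dixon}. Therefore $\xi$ is not expressible by radicals. But $z$ is the leading right singular vector of the $2\times2$ matrix $A-b^*u^\T$, so $\xi$ is obtained from $b^*$ by field operations and square roots.
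\end{proof}

\section{Encodings that yield the NC properties}\label{sec:NC}

In this section $p=K\leqslant d$. Since $\NC1$ always holds, we first list the encodings that give $\NC2$. We then settle the SSETF conjecture and turn to self-duality.

\subsection{Convergence to a simplex ETF ($\NC2$)}

For $a>0$ and $z\in\R^K$, let
\[
G_{a,z}=aD^{1/2}(I-z1_K^\T)^\T(I-z1_K^\T)D^{1/2}.
\]
The following theorem answers the question of \cite{MMM}, for balanced and imbalanced data alike.

\begin{theorem}\label{thm:NC2}
Let the class sizes and $\lambda_W,\lambda_H>0$ be arbitrary. For $\lambda_b>0$, the property $\NC2$ holds if and only if
\begin{equation}\label{eq:list}
\bar Y=R\,E\,(G_{a,z}+F)D^{-1/2},
\end{equation}
where $R$ is orthogonal, $a>0$, and either
\begin{itemize}
\item $1_K^\T z<1$ and $E=I$, or
\item $1_K^\T z=1$ and $E=I-\varepsilon ww^\T$, with $\varepsilon\in[0,1]$ and $w=D^{-1/2}z/\|D^{-1/2}z\|$.
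\end{itemize}
For $\lambda_b=0$, it holds if and only if, for some $a>0$,
\begin{equation}\label{eq:list0}
|A_c|=G_{a,\nu}+\tau(I-uu^\T).
\end{equation}
\end{theorem}

\begin{proof}
The property $\NC2$ means that $\bar H^*=\alpha PJ+h1_K^\T$ for some $h\in\R^d$. Only the restriction of $P$ to $1_K^\perp$ enters this expression. We may therefore choose $P1_K$ along the component of $h$ orthogonal to the range of $PJ$, if that component is nonzero. Then $h=\alpha P(1_K/K-z)$ with $1_K^\T z\leqslant1$, and $\bar H^*=\alpha P(I-z1_K^\T)$. Since $\NC2$ depends only on the Gram matrix, it is equivalent to $G^*=G_{a,z}$ for some $a>0$ and some $z$ with $1_K^\T z\leqslant1$.

The matrix $G_{a,z}$ is invertible if $1_K^\T z<1$. Its kernel is spanned by $w$ if $1_K^\T z=1$. In Lemma \ref{lem:gram} we have $0\preceq\Lambda\preceq I$, so the admissible matrices $I-\Lambda$ are exactly the squares $E^2$. Equation \eqref{eq:gram} then says that $A$ and $E(G_{a,z}+F)$ have the same Gram matrix, which is \eqref{eq:list}.

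For $\lambda_b=0$, the matrix $G^*=(|A_c|-\tau I)_+$ annihilates $u$, which forces $z=\nu$. As $G_{a,\nu}$ is positive definite on $u^\perp$, the equality $G^*=G_{a,\nu}$ is equivalent to \eqref{eq:list0}.
\end{proof}

Any class imbalance can thus be compensated exactly by an explicit choice of labels. In general this choice depends on $\lambda_b$. We now find the encodings for which it does not.

\begin{theorem}\label{thm:robust}
Let $K\geqslant3$, and fix the class sizes and $\lambda_W,\lambda_H>0$. Then $\NC2$ holds for every $\lambda_b\geqslant0$ if and only if
\begin{equation}\label{eq:robust}
\bar Y=R\bigl(G_{a,\nu}+\tau(I-uu^\T)+r\,uu^\T\bigr)D^{-1/2}
\end{equation}
for some orthogonal $R$, some $a>0$ and some $r\geqslant0$.
\end{theorem}

\begin{proof}
If \eqref{eq:robust} holds, then \eqref{eq:list0} holds and $\Sigma\mu=0$. By Proposition \ref{prop:orth}, $G^*-G_{a,\nu}$ is always a multiple of $uu^\T$. As $JD^{-1/2}u=0$, this term does not affect $J\bar H^{*\T}\bar H^*J$, and $\NC2$ follows.

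Conversely, $\NC2$ at $\lambda_b=0$ gives \eqref{eq:list0}, and hence \eqref{eq:mild}. Let $G_0\succ0$ be the restriction of $G_{a,\nu}$ to $u^\perp$. For $\lambda_b>0$, put $M=A-b^*u^\T$. As in \eqref{eq:atmost}, $M$ has at most one singular value below $\tau$. So $\Lambda=I-\Pi(M)^\T\Pi(M)=yy^\T$ with $\|y\|\leqslant1$. Write $y=y_0u+y'$ with $y'\perp u$. As $\lambda_b\to0$, Theorem \ref{thm:filter}(a) gives $M\to A_c$. Hence $\Lambda\to uu^\T$ and $|y_0|\to1$.

The compression of $G_{a',z}$ to $u^\perp$ is $(a'/a)G_0$ for every $z$. By $\NC2$, that of $G^*$ is therefore $\kappa G_0$ for some $\kappa>0$. Let $g=(I-uu^\T)G^*u$. Writing \eqref{eq:gram} as $S^2=(G^*+F)^2-F\Lambda F$ and compressing to $u^\perp$, we get
\[
(G_0+\tau I)^2-(\kappa G_0+\tau I)^2=gg^\T-\tau^2y'y'^\T.
\]
The left side is definite unless $\kappa=1$. The right side is not definite, because $\dim u^\perp\geqslant2$. Hence $\kappa=1$ and $g=\pm\tau y'$.

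Projecting $G^*y=0$ on $u^\perp$ now gives $G_0y'=\mp\tau y_0y'$. If $y'\neq0$, then $\tau|y_0|$ is an eigenvalue of $G_0$ strictly below $\tau$. This is impossible for small $\lambda_b$, since $|y_0|\to1$ and $G_0$ is fixed. For such $\lambda_b$ we have $y'=g=0$, so $u$ is an eigenvector of $S^2$ by \eqref{eq:gram}. Thus $S=|A_c|+\|\mu\|uu^\T$, which gives \eqref{eq:robust}.
\end{proof}

\subsection{The SSETF conjecture}

\begin{corollary}\label{cor:conj}
Let the data be balanced and let $c=\tau\sqrt K$.
\begin{itemize}
\item[(a)] For $\lambda_b>0$, $\bar H^*$ is an SSETF if and only if $\bar Y$ is an SSETF of scale $\alpha>c$. If $\bar Y$ is an SSETF of scale $\alpha\leqslant c$, all mean features coincide.
\item[(b)] For $\lambda_b=0$, $\bar H^*$ is an SSETF if and only if $\bar YJ$ is a simplex ETF of scale $\alpha>c$.
\item[(c)] For $K\geqslant3$, $\NC2$ holds for every $\lambda_b\geqslant0$ if and only if $\bar Y$ is an SSETF of scale $\alpha>c$.
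\end{itemize}
\end{corollary}

\begin{proof}
Here $J=I-uu^\T$, $\bar Y^\T\bar Y=KS^2$ and $G_{a,\nu}=aJ/K$. A matrix with at least $K$ rows is an SSETF of scale $\alpha$ if and only if its Gram matrix is $\alpha^2J+ruu^\T$ for some $r\geqslant0$.

Suppose that $G^*=gJ+ruu^\T$ with $g>0$. Then $\Lambda$ is a multiple of $uu^\T$, and \eqref{eq:gram} gives $S^2=(g+\tau)^2J+r'uu^\T$. So $\bar Y$ is an SSETF of scale $\sqrt K(g+\tau)>c$. Conversely, if $\bar Y$ is an SSETF of scale $\alpha$, then $\Sigma\mu=0$. Proposition \ref{prop:orth} gives $G^*=(\alpha/\sqrt K-\tau)_+J+ruu^\T$, which proves (a).

For $\lambda_b=0$ the features are centered, so (b) restates \eqref{eq:list0}. Part (c) restates \eqref{eq:robust}.
\end{proof}

The conjecture of \cite{MMM} is therefore true for $\lambda_b>0$ and labels of scale above $c$. It fails for smaller labels. It also fails for $\lambda_b=0$, where the labels may be translated by any vector. Label smoothing with parameter $\delta\in(0,1)$ is an SSETF of scale $1-\delta$. For balanced data, it thus yields $\NC2$ if and only if $\delta<1-c$, a case left open in \cite{MMM}.

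\subsection{Self-duality ($\NC3$ and $\NC3'$)}

It is shown in \cite{MMM} that balanced data suffice for $\NC3'$. Above the threshold, they are also necessary.

\begin{proposition}
Let $\lambda_b>\lambda_c$. Then $\NC3'$ holds if and only if the data are balanced. The property $\NC3$ holds if and only if, in addition, $\bar Y$ is symmetric positive definite.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main}(a), $V$ has rank $K$, $O$ is orthogonal and $UV=OG^*=OV^\T V$. The rows of $U$ lie in the range of $V$, since $U^\T U=VV^\T$. Hence $U=OV^\T$, that is, $W^*=\omega^2OD^{1/2}\bar H^{*\T}$. As $\bar H^*$ has rank $K$, the property $\NC3'$ means that $D$ is a multiple of $I$. Likewise, $\NC3$ means that $OD^{1/2}$ is a positive multiple of $I$, that is, $D=I/K$ and $O=I$.
\end{proof}

\section{Conclusion}

We have determined the optimal bias and features of the UFM with MSE loss for arbitrary encodings and class sizes. They are explicit for $\lambda_b\geqslant\lambda_c$. Below $\lambda_c$, they follow from two scalar equations when all nonzero eigenvalues of the label covariance exceed $N\lambda_W\lambda_H$. We have not obtained such a scalar reduction for stronger weight decay. The optimality equation \eqref{eq:gram}, the bounds on the bias, the centering criterion and the list of encodings that yield $\NC2$ do not require this condition.

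\end{document}
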